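# Dictionary size versus the number of data scans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dictionary methods reduce the cost of Diffusion Maps and other kernel methods by selecting a few representatives whose span is close to every embedded data point. The dictionary is built while the data is scanned, and its size depends on the scanning order.

In this paper, we quantify this dependence. Let the data lie in the unit ball, within distance $\sigma$ of a $k$-dimensional subspace. For every $\alpha\ge2$, we show that $p$ scans in any order produce a dictionary with worst-case error $\alpha\sigma$ and size $O(k+k\alpha^{-2}\log^{(p)}(1/\sigma))$, where $\log^{(p)}$ is the $p$-fold iterated logarithm. We prove a matching lower bound for all randomized algorithms with at most $2^{k/L^2}/L^2$ bits of memory, $L=\log(1/\sigma)$, provided that $\alpha\sigma\le1/4$ and the ambient dimension is large enough. In this regime, size $O(k)$ and error $O(\sigma)$ require $\log^*(1/\sigma)-O(1)$ scans in the worst order. In a uniformly random order, one scan with polynomial memory achieves both with any fixed probability below one.

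*Keywords:* Dimensionality reduction, Diffusion maps, Dictionary construction, Scanning order, Streaming lower bounds, Optimal design

## 1. Introduction

Kernel methods such as Diffusion Maps (DM) [7] represent data points by vectors in a Euclidean space of very high dimension. These vectors are often close to a low dimensional subspace, which is expensive to compute. Salhov, Bermanis, Wolf and Averbuch [18] replace that computation by a single scan, which adds a point to a dictionary whenever the current dictionary approximates it poorly. Their requirement is a worst-case one: every point has to be approximated, including rare ones. They observe that the dictionary depends on the scanning order, and they leave the analysis of this dependence for future work.

Suppose that all the vectors lie in the unit ball and within distance $\sigma$ of a $k$-dimensional subspace. With unrestricted access to the data, a maximal-volume argument in the spirit of [3] selects $O(k)$ points with error $2\sigma$. For threshold rules such as the approximate linear dependence test [10], determinant arguments as in [9] give only $O(k\log(1/\sigma))$ points. The question is whether the logarithm is a weakness of these rules or an unavoidable cost of scanning.

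For the mean square error there is no such cost. Frequent Directions [13] finds a nearly optimal subspace in one scan with $O(k)$ vectors, in any order.

For the worst-case error, logarithmic factors appear throughout the literature. Woodruff and Yasuda [20] use online leverage scores [5] to approximate a symmetric convex hull in $\mathbb R^d$ by $O(d\log n)$ of its $n$ points, for polynomially bounded integer data. Esfandiari et al. [11] adapt this approach to nearly low rank data. They obtain a $k$-dimensional subspace whose error is $\sqrt k\,\sigma$ times logarithmic factors in $n$ and a condition number. Multi-scan algorithms for John ellipsoids with logarithmically many scans appear in [21].

Lower bounds are known for one-scan estimation of the width and related quantities [1], and for a restricted class of monotone ellipsoid algorithms [15]. To our knowledge, no lower bound has shown that the accuracy $\sigma$ must enter the output dimension of a general algorithm, even for one scan.

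In this paper, we show that the dimension attainable with $p$ scans and error $\alpha\sigma$, $\alpha\ge2$, is

$$\Theta\Big(k+\frac{k\,\log^{(p)}(1/\sigma)}{\alpha^2}\Big).\tag{1.1}$$

The upper bound is attained by a deterministic algorithm that outputs actual data points. The lower bound, which is the main result, allows randomization, unlimited computation and an arbitrary output subspace. It assumes that $\alpha\sigma\le1/4$, that the ambient dimension is at least the expression in Eq. (1.1), and that the memory is at most $2^{k/L^2}/L^2$ bits, where $L=\log(1/\sigma)$. For one scan, it holds even if the projection is only required to approximate pairwise distances.

We also show that the loss is caused by the order. One scan in a random order, with polynomial memory, gives size $O(k)$ and error $2\sigma$ with any fixed probability below one.

Several of our tools are known. The membership test is a ridge version of the test in [20], as in [11]. The lower bound uses round elimination [16,19] and the recursive embedding of many small instances in a large one, as in [2]. An iterated-logarithm trade-off is also known for sparse set disjointness [17]. The random order analysis uses the leave-one-out counting of [4,12]. The main new ingredient is a geometric construction in which the relevant coordinates of a point are revealed only after the point has been scanned.

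Section 2 defines the problem and the scanning model. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats random orders. Section 6 derives the corresponding result for optimal designs.

## 2. Problem formulation

A dataset is a sequence $M=(x_1,\dots,x_n)$ in the unit ball of $\mathbb R^m$. Repeated points are treated as distinct. For a subspace $U$, let $P_U$ be the orthogonal projection onto $U$, and let

$$e(U)=\max_{x\in M}\|x-P_Ux\|.$$

A dictionary is a subset $S\subseteq M$, and its error is $e(S)=e(\operatorname{span}S)$.

**Definition 2.1** *(Flat dataset).* The dataset $M$ is *$(k,\sigma)$-flat* if $e(V)\le\sigma$ for some subspace $V$ of dimension at most $k$.

Following [18], we call $P_U$ *$\mu$-isometric* if it changes every distance in $M$ by at most $\mu$. By the triangle inequality, $P_U$ is $2e(U)$-isometric.

Throughout, $k\ge1$, $0<\sigma\le1/2$, and $\log$ is the logarithm to base 2. Put

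$$\log^{(0)}t=t,\qquad \log^{(p)}t=\max\{1,\log(\log^{(p-1)}t)\},$$

and let $\log^*t$ be the least $p\ge1$ with $\log^{(p)}t=1$. We write $L_p=\log^{(p)}(1/\sigma)$ and $L=L_1$. Implied constants are absolute unless stated otherwise.

### 2.1. Diffusion maps

For raw data points $\xi_1,\dots,\xi_n$, let

$$K_{st}=e^{-\|\xi_s-\xi_t\|^2/\varepsilon},\qquad q_s=\sum_tK_{st},\qquad x_s=\Big(\frac{K_{st}}{q_s\sqrt{q_t}}\Big)_{t=1}^n.$$

The Euclidean distances between the vectors $x_s$ are the diffusion distances [7]. These vectors lie in the unit ball because $q_t\ge1$. Hence, a dictionary with error $\mu/2$ yields an embedding that preserves all diffusion distances up to $\mu$. Our algorithms use only inner products, so they apply to DM without a spectral decomposition of $K$.

### 2.2. Scanning algorithms

**Definition 2.2** *(Scanning algorithm).* A *$p$-scan algorithm with $B$ bits* has a random seed $\omega$, independent of the data, and at most $2^B$ states. Its initial state is a function of $\omega$. It reads $x_1,\dots,x_n$ in this order $p$ times. On reading $x_t$ in scan $i$, it replaces its state $s$ by $f_{i,t}(\omega,s,x_t)$. Its output is a function of $\omega$ and the final state. All these functions are arbitrary measurable functions, and they may depend on $n$ and on the parameters of the problem.

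A *grid dataset* has coordinates in $2^{-b}\mathbb Z$, where $b=\lceil\log(\sqrt m/\sigma)\rceil$. Each of its points occupies $O(mb)$ bits. The lower bound uses only grid datasets, so it does not rely on infinite precision. It concerns algorithms that see the vectors through scans. It does not restrict a method that can also consult the entire raw dataset.

## 3. The multi-scan dictionary construction

A positive definite matrix $A$ *covers* $x$ if $x^TA^{-1}x\le1$, or equivalently $xx^T\preceq A$. Algorithm 3.1 maintains a weighted sum $C=\sum_yw_yyy^T$ over accepted points. At the end of each scan, $2\sigma^2I+C$ covers the whole dataset. The weights are then reduced, and the next scan restores the covering.

> **Algorithm 3.1: Multi-scan dictionary.**
>
> **Input:** data points $x_1,\dots,x_n$. **Parameters:** $\sigma,\alpha,p$. **Output:** a dictionary $S$.
>
> 1. Set $C\leftarrow0$.
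> 2. For $i=1,\dots,p$:
>    - If $i>1$, set $C\leftarrow C/(2L_{i-1})$.
>    - For $x=x_1,\dots,x_n$: if $2\sigma^2I+C$ does not cover $x$, *accept* $x$ and set $C\leftarrow C+xx^T$.
> 3. Output the subset $S$ of the accepted points that is given by Lemma 3.3.

**Theorem 3.1.** *Let $M$ be $(k,\sigma)$-flat, $\alpha\ge2$ and $1\le p\le\log^*(1/\sigma)$. For every scanning order, Algorithm 3.1 makes at most $192kL$ acceptances, and its output satisfies*

$$e(S)\le\alpha\sigma,\qquad |S|=O(k+kL_p/\alpha^2).$$

The algorithm does not need to know $k$. The proof uses two lemmas. The first counts the acceptances in one scan.

**Lemma 3.2.** *Suppose that a scan starts from the matrix $A=2\sigma^2I+C$, and that all the tested points belong to a $(k,\sigma)$-flat dataset and satisfy $x^TA^{-1}x\le\theta$, where $\theta\ge1$. Then it accepts at most $k\max\{48,8\log\theta\}$ points.*

**Proof.** Let $y_1,\dots,y_N$ be the images of the accepted points under $A^{-1/2}$. They satisfy $\|y_t\|^2\le\theta$, and they lie within $1/\sqrt2$ of a subspace $V'$ of dimension at most $k$. Each acceptance more than doubles the determinant of the current matrix. Hadamard's inequality, in an orthonormal basis adapted to $V'$, therefore gives

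$$2^N\le\det\Big(I+\sum_ty_ty_t^T\Big)\le(1+N\theta/k)^k\,e^{N/2}.$$

For $u=N/k$, this implies $u/4\le\log\theta+\log(1+u)$. If $u>48$, then $\log(1+u)\le u/8$, and so $u\le8\log\theta$. □

The second lemma uses the following theorem of Cohen, Nelson and Woodruff [6]. If $\sum_yb_yb_y^T\preceq I$ and $\sum_y\|b_y\|^2\le d$ with $d\ge1$, then one can compute in deterministic polynomial time numbers $t_y\ge0$, of which $O(d)$ are nonzero, such that $\|\sum_y(1-t_y)b_yb_y^T\|\le1/2$.

**Lemma 3.3.** *Let $C=\sum_yw_yyy^T$ be a nonnegative combination of points of a $(k,\sigma)$-flat dataset, with total weight $W$, and let $\alpha\ge2$. One can select $O(k+W/\alpha^2)$ of these points whose span is within $\alpha\sigma$ of every vector covered by $2\sigma^2I+C$.*

**Proof.** Put $\nu=(\alpha^2-2)\sigma^2$ and $b_y=\sqrt{w_y}(C+\nu I)^{-1/2}y$. The eigenvalues of $C$ after the $k$ largest sum to at most $W\sigma^2$. Hence

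$$\sum_y\|b_y\|^2=\operatorname{tr}C(C+\nu I)^{-1}\le k+2W/\alpha^2.$$

Apply the theorem of [6], and let $S=\{y:t_y\ne0\}$. Then

$$C-\sum_{y\in S}t_yw_yyy^T\preceq\tfrac12(C+\nu I).$$

Every unit vector $u\perp S$ therefore has $u^TCu\le\nu$. If $x$ is covered, then $\langle x,u\rangle^2\le2\sigma^2+\nu=\alpha^2\sigma^2$. □

**Proof of Theorem 3.1.** In the first scan, Lemma 3.2 applies with $\theta=\sigma^{-2}$. Let $A_i$ be the value of $2\sigma^2I+C$ at the end of scan $i$. It covers $M$. For $i>1$, scan $i$ starts from a matrix that dominates $A_{i-1}/(2L_{i-1})$, so the lemma applies with $\theta=2L_{i-1}$. In both cases, scan $i$ accepts at most $48kL_i$ points.

We have $L_{i+1}\le0.54L_i$ unless $L_{i+1}=1$. Thus $\sum_{i\le p}L_i\le4L$, which bounds the number of acceptances.

The total weight $W_i$ after scan $i$ satisfies $W_1\le48kL_1$ and $W_i\le W_{i-1}/(2L_{i-1})+48kL_i$. By induction,

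$$W_i\le96kL_i.\tag{3.1}$$

Lemma 3.3 completes the proof. □

### 3.1. Computational complexity

Let $Y$ have the columns $\sqrt{w_y}\,y$, and let $g=Y^Tx$. Then

$$x^T(2\sigma^2I+C)^{-1}x=\frac{\|x\|^2-g^T(2\sigma^2I+Y^TY)^{-1}g}{2\sigma^2}.$$

With a maintained inverse, a membership test takes $O(kL)$ inner products and $O(k^2L^2)$ further operations. The state is determined by the accepted points and the scans in which they were accepted. On flat grid datasets it occupies $O(kLmb)$ bits.

## 4. A lower bound for every number of scans

**Theorem 4.1.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $p,B\ge1$ be integers, and assume that*

$$\alpha\ge2,\qquad\alpha\sigma\le\tfrac14,\qquad m\ge k(1+L_p/\alpha^2),\qquad k\ge L^2\log(L^2B).\tag{4.1}$$

*Suppose that a $p$-scan algorithm with $B$ bits outputs a subspace $U\subseteq\mathbb R^m$ of dimension at most $D$. Suppose also that, on every $(k,\sigma)$-flat grid dataset, $e(U)\le\alpha\sigma$ with probability at least $2/3$. Then*

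$$D\ge ck(1+L_p/\alpha^2).$$

*For $p=1$, the conclusion also holds if "$e(U)\le\alpha\sigma$" is replaced by the weaker requirement that $P_U$ is $2\alpha\sigma$-isometric.*

If $m$ is bounded by a fixed power of $k$ and $k/\log k$ exceeds a large multiple of $L^2$, then Algorithm 3.1 satisfies the memory condition in Eq. (4.1). Theorems 3.1 and 4.1 then match in the same model.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, an algorithm with $D\le Kk$, $K\ge1$, needs*

$$p\ge\log^*(1/\sigma)-\log^*(K\alpha^2/c)$$

*scans. Conversely, $\log^*(1/\sigma)$ scans always give a dictionary of size $O(k)$ and error $2\sigma$.*

**Proof.** Theorem 4.1 gives $L_p\le K\alpha^2/c$. The converse is Theorem 3.1. □

The hard dataset consists of runs of geometrically increasing norm. Each run lies in a subspace, and the next run lies in a slightly tilted subspace. The tilt shows, too late, that a few points of the previous run deviate from the others. Their deviations form a smaller dataset of the same kind. Each scan uncovers one level of this recursion, and each level exponentiates the ratio between the radius and the accuracy.

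### 4.1. The construction

Let $G=\lfloor2^{-27}L_p/\alpha^2\rfloor$, and assume for now that $G\ge1$. For $1\le i\le p$, define

$$R_0=\lceil64\alpha\rceil,\qquad N_i=8^{i+3}GR_{i-1}^2,\qquad R_i=4^{N_i}R_{i-1}.$$

Put $\Lambda=N_1\cdots N_p$ and $a=\lfloor Gk/\Lambda\rfloor$. Starting from $h_0=a$ and $n_0=1$, define

$$r_i=4^{i+3}R_{i-1}^2h_{i-1},\qquad h_i=r_i+N_ih_{i-1},$$

$$T_i=4^{i+5}Bn_{i-1}^2,\qquad n_i=N_iT_in_{i-1}.$$

Appendix A verifies that

$$R_p\le\frac1\sigma,\quad a\ge2G,\quad\frac{Gk}2\le a\Lambda\le Gk,\quad h_p\le a\Lambda\Big(1+\frac1{4G}\Big),\quad n_p^2e^{-a/2}\le\frac1{12}.\tag{4.2}$$

We define a random *level-$i$ sequence* of $n_i$ points of norm at most $R_i$, in a space $H_i$ of dimension $h_i$. It comes with a random linear map $\Psi:H_i\to H_i$.

**Level 0.** Let $H_0=\mathbb R^a$ and $\Psi=I$. The sequence is the single point $R_0v$, where $v$ is a uniformly random unit vector.

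**Level $i\ge1$.** Write $R=R_{i-1}$ and $N=N_i$, and let $H_i=\mathbb R^{r_i}\oplus H_{i-1}^{\oplus N}$. Independently for $j=1,\dots,N$, do the following.

1. Draw a level-$(i-1)$ sequence $Z_j$ with its map $\Psi^{(j)}$.
2. Draw an independent, uniformly random linear isometry $J_j:H_{i-1}\oplus\mathbb R\to\mathbb R^{r_i}$. Let $F_j:\mathbb R^{r_i}\to H_{i-1}$ be $J_j^T$ followed by deletion of the last coordinate.
3. Encode each point $z$ of $Z_j$ by the *planted* unit vector
$$u(z)=J_j\big(z/R,\sqrt{1-\|z\|^2/R^2}\big).$$
It is uniformly distributed on the sphere, and $RF_ju(z)=z$.
4. For each $z$, form a *block* of $T_i$ unit vectors. The block has $u(z)$ at a uniformly random position, and independent uniform *decoys* at the other positions.

Run $j$ lists these blocks in the order of $Z_j$. A unit vector $u$ of run $j$ is presented as the point

$$X_j(u)=R\big(2^{i+j}u;\ -2^{j-1}F_1u,\ \dots,\ -2F_{j-1}u,\ 0,\dots,0\big).\tag{4.3}$$

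Thus, its component in the $l$-th copy of $H_{i-1}$ is $-R2^{j-l}F_lu$ for $l<j$, and zero for $l\ge j$. The level-$i$ sequence consists of the runs $1,\dots,N$ in this order. Its points have norm at most $2^{i+N+1}R\le R_i$. Note that the map $X_j$ does not depend on $J_j$.

Finally, define

$$\Psi(y;z_1,\dots,z_N)=\Big(0;\ \big(\Psi^{(l)}(z_l+2^{-i-l}F_ly)\big)_{l=1}^N\Big).\tag{4.4}$$

Unfolding the recursion, $H_p$ contains $\Lambda$ mutually orthogonal copies $E_\lambda$ of $\mathbb R^a$. We call their indices $\lambda$ *leaves*. Each leaf has a unit vector $v_\lambda\in E_\lambda$ that was drawn at level 0. Repeated planting carries $R_0v_\lambda$ to one point $x_\lambda$ of the level-$p$ sequence.

### 4.2. The geometry of the sequence

**Lemma 4.3.** *At level $p$, the map $\Psi$ is a projection onto $\bigoplus_\lambda E_\lambda$ with $\|\Psi\|\le2$. With probability at least $11/12$,*

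$$\|\Psi x_\lambda-R_0v_\lambda\|\le1\ \text{ for all leaves},\qquad\|\Psi x\|\le1\ \text{ for all other points}.\tag{4.5}$$

*On this event, the sequence lies within distance 1 of the subspace $V=\ker\Psi+\operatorname{span}\{v_\lambda\}$, and $\dim V\le k$.*

**Proof.** By induction, $\Psi$ takes values in $\bigoplus E_\lambda$ and is the identity there. The map $(y;z)\mapsto(z_l+2^{-i-l}F_ly)_l$ has squared norm at most $1+4^{-i}$. Hence $\|\Psi\|^2\le\prod_i(1+4^{-i})\le4$.

If $F$ has $h<r$ orthonormal rows and $u$ is an independent uniform unit vector in $\mathbb R^r$, then

$$\Pr\big[\|Fu\|^2\ge4h/r\big]\le e^{-h/2}$$

by [8, Lemma 2.2]. Consider a unit vector $u$ of run $j$ in a level-$i$ sequence. It is independent of $F_l$ for $l>j$, and also for $l=j$ if it is a decoy. For each such pair $(u,l)$,

$$R_{i-1}\|F_lu\|\le2^{-i-2}\tag{4.6}$$

with probability at least $1-e^{-a/2}$. The entire construction has at most $n_p\sum_iN_i\le n_p^2$ such pairs. By Eq. (4.2), all of them satisfy Eq. (4.6) with probability at least $11/12$.

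By Eqs. (4.3) and (4.4), the $l$-th component of $\Psi X_j(u)$ is zero for $l<j$. For $l\ge j$, it equals $2^{j-l}\Psi^{(l)}(R_{i-1}F_lu)$. Therefore, a decoy has $\|\Psi X_j(u)\|\le2^{-i}$. For a planted vector, $\Psi X_j(u(z))$ is within $2^{-i}$ of the vector $\Psi^{(j)}z$ placed in the $j$-th component. Summing these errors over the levels gives Eq. (4.5).

Since $x-\Psi x\in\ker\Psi$, Eq. (4.5) places every point within distance 1 of $V$. By Eq. (4.2),

$$\dim V\le(h_p-a\Lambda)+\Lambda\le\frac{a\Lambda}{4G}+\frac{a\Lambda}{2G}\le k.\qquad\square$$

### 4.3. Each scan uncovers one level

Lemma 4.4 shows that $i$ scans of a level-$i$ sequence reveal almost nothing about a given leaf vector, even if $\Psi$ is disclosed afterwards.

**Lemma 4.4.** *Let $0\le i\le p$, and run an $i$-scan algorithm with $B$ bits on the level-$i$ sequence. Let $\omega$ be its seed and $s$ its final state. Fix a leaf $\lambda$, and let $v'$ be a uniform unit vector in $E_\lambda$ that is independent of everything else. For every measurable $g$ with values in $[0,1]$,*

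$$\mathbb E\,g(\omega,s,\Psi,v_\lambda)\le\mathbb E\,g(\omega,s,\Psi,v')+\sum_{l=1}^i2^{-l-4}.$$

**Proof.** For $i=0$, the state depends only on $\omega$, and the expectations are equal.

Let $i\ge1$, and suppose that $\lambda$ belongs to $Z_j$. Condition on $\omega$ and on all the variables drawn in steps 1–4 for the indices $l\ne j$. This fixes the map $X_j$. It also fixes the state $s_0$ in which the first scan enters run $j$.

Let $\Xi$ consist of $J_j$ and all the variables that define $Z_j$. Write $n'=n_{i-1}$ and $T=T_i$. Let $u_1,\dots,u_{n'}$ be the planted vectors of run $j$, and let $Y_1,\dots,Y_{n'}$ be their blocks. Each $u_t$ is a uniformly distributed function of $\Xi$. Given $\Xi$, the blocks are independent, and $Y_t$ has the law $\nu_{u_t}$ of a block in which $u_t$ is planted.

In the first scan, the state after block $t$ is $s_t=\phi_t(s_{t-1},Y_t)$ for a fixed function $\phi_t$. Define

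$$Q_t(s''\mid s',u)=\nu_u\{Y:\phi_t(s',Y)=s''\},\qquad\bar Q_t(s''\mid s')=\int Q_t(s''\mid s',u)\,du,$$

where $du$ is the uniform probability measure on the sphere.

*Step 1: one block.* Fix $s'$. Let $Y=(U_1,\dots,U_T)$ have independent uniform entries, and put $S'=\phi_t(s',Y)$. The law of $S'$ is $\bar Q_t(\cdot\mid s')$. The average over $l$ of its conditional laws given $U_l=u$ is $Q_t(\cdot\mid s',u)$. Since the entries are independent, the mutual informations satisfy

$$\sum_lI(S';U_l)\le I(S';Y)\le B\ln2.$$

Pinsker's inequality, the convexity of total variation and the Cauchy–Schwarz inequality give

$$\int\big\|Q_t(\cdot\mid s',u)-\bar Q_t(\cdot\mid s')\big\|_{\rm TV}\,du\le\sqrt{B/T}.\tag{4.7}$$

*Step 2: an ideal experiment.* The true joint law of $\Xi$, the states and the blocks can be generated in three stages:

- Draw $\Xi$.
- Draw $s_1,\dots,s_{n'}$ successively from the kernels $Q_t(\cdot\mid s_{t-1},u_t)$.
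- Draw the blocks independently, with $Y_t$ distributed as $\nu_{u_t}$ conditioned on $\phi_t(s_{t-1},Y_t)=s_t$.

In the *ideal* experiment, the second stage uses $\bar Q_t$ instead of $Q_t$. If a conditioning event in the third stage has probability zero, the block is drawn without conditioning.

Replace the kernels one at a time, in the order $t=1,\dots,n'$. When the $t$-th kernel is replaced, $s_{t-1}$ is independent of $\Xi$, and $u_t$ is uniform. By Eq. (4.7), this replacement changes the joint law by at most $\sqrt{B/T}$. Hence, the total variation distance between the two experiments is at most

$$n'\sqrt{B/T}=2^{-i-5}.\tag{4.8}$$

In both experiments, define the final state by continuing the first scan from $s_{n'}$ and then performing the other $i-1$ scans on the whole sequence.

*Step 3: removing the first scan.* By the standard representation of probability kernels, we can write $Y_t$ as a measurable function of $(s_{t-1},s_t,u_t,\zeta_t)$, where the $\zeta_t$ are independent uniform variables on $[0,1]$. In the ideal experiment,

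$$\omega'=(J_j,\ s_1,\dots,s_{n'},\ \zeta_1,\dots,\zeta_{n'})$$

is independent of the variables that define $Z_j$. The points of all the runs other than $j$ are functions of $\omega'$. So is the state at the end of the first scan.

Consequently, the remaining scans form an $(i-1)$-scan algorithm on $Z_j$, with seed $\omega'$ and the same set of states. On reading the $t$-th point of $Z_j$, this algorithm computes $u_t$ and $Y_t$ and simulates the original algorithm on $X_j(Y_t)$. It simulates the earlier runs together with its first point, and the later runs together with its last point.

Moreover, $\Psi$ is a function of $\omega'$ and $\Psi^{(j)}$. The induction hypothesis therefore gives the required inequality in the ideal experiment, with error $\sum_{l<i}2^{-l-4}$. By Eq. (4.8), returning to the true experiment changes each side by at most $2^{-i-5}$. Averaging over the conditioning completes the proof. □

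**Proof of Theorem 4.1.** On the dataset $0,e_1,\dots,e_k$, either requirement implies $\|P_Ue_l\|\ge1/2$ for all $l$. Hence $D\ge k/4$. It remains to prove that $D\ge Gk/6$ when $G\ge1$. The two bounds together give $D\ge(G+1)k/12$, which proves the theorem with $c=2^{-32}$.

Since $h_p\le2Gk\le m$, we may regard $H_p$ as a subspace of $\mathbb R^m$. Multiply the level-$p$ sequence by $\sigma/2$ and round each point to the grid. We continue to measure lengths in the units of the construction, in which $\sigma$ equals 2 and rounding moves a point by at most 1. The rounded dataset lies in the unit ball by Eq. (4.2). On the event (4.5), it is $(k,\sigma)$-flat.

With probability at least $\frac23\cdot\frac{11}{12}=\frac{11}{18}$, Eq. (4.5) holds and the algorithm succeeds. In that case $\operatorname{dist}(x_\lambda,U)\le2\alpha+1$ for every leaf. Extend $\Psi$ by zero on $H_p^\perp$ and put $U'=\Psi U$. Then

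$$\operatorname{dist}(R_0v_\lambda,U')\le4\alpha+3\le R_0/2,$$

so $\|P_{U'}v_\lambda\|^2\ge3/4$. Therefore,

$$\mathbb E\|P_{U'}v_\lambda\|^2\ge\frac{11}{24}.\tag{4.9}$$

Scaling and rounding can be included in the transition functions, and $U'$ is a function of $(\omega,s,\Psi)$. Lemma 4.4 gives

$$\mathbb E\|P_{U'}v_\lambda\|^2\le\frac1a\,\mathbb E\operatorname{tr}(P_{U'}P_{E_\lambda})+\frac1{16}.\tag{4.10}$$

The traces sum over the leaves to at most $\dim U'\le D$. Hence

$$D\ge\Big(\frac{11}{24}-\frac1{16}\Big)a\Lambda\ge\frac{a\Lambda}3\ge\frac{Gk}6.$$

Now let $p=1$ and assume only the isometry requirement. The kernel of $\Psi$ in $H_1$ is the range of

$$\Gamma y=\big(y;\ (-2^{-1-l}F_ly)_l\big),\qquad\|\Gamma\|\le2.$$

Fix a finite $\frac12$-net of the ball of radius $R_1/2$ in $\mathbb R^{r_1}$. Append its image under $\Gamma$ to the sequence, before scaling and rounding. The new points lie in $V$, have norm at most $R_1$, and are functions of $\Psi$. Thus $U$ is a function of $(\omega,s,\Psi)$, where $s$ is the state before the appended points.

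We have $x_\lambda-\Psi x_\lambda=\Gamma y$ with $\|y\|\le2^{1+N_1}R_0\le R_1/2$. On the event (4.5), some appended point $x'$ therefore satisfies $\|x_\lambda-x'-R_0v_\lambda\|\le2$. After rounding, the bound is 4. If the algorithm succeeds, the projection shortens the difference of these two rounded points by at most $4\alpha$. Hence

$$R_0\|P_Uv_\lambda\|\ge R_0-8-4\alpha\ge\tfrac78R_0.$$

Since $(7/8)^2>3/4$, Eqs. (4.9) and (4.10) hold with $U'=U$, and the same conclusion follows. □

## 5. Random scanning order

Shuffling alone does not remove the logarithm for a rule that never discards a dictionary member. Take orthonormal vectors $e_i,e_{i,j}$ and the $(k,\sigma)$-flat points

$$x_{i,j}=\sigma\big((4\alpha)^je_i+e_{i,j}\big),\qquad1\le i\le k,\quad1\le j\le\frac{L-1}{\log(4\alpha)}.$$

Repeat them with multiplicities that decrease so rapidly in $j$ that, with high probability, their first occurrences in a random order are sorted by $j$. The vector $e_i-\sum_{l<j}(4\alpha)^le_{i,l}$ is then orthogonal to all the points that precede the first $x_{i,j}$. It shows that $x_{i,j}$ is at distance at least $2\alpha\sigma$ from their span. A rule that maintains error $\alpha\sigma$ and never discards must keep all these points.

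A different use of the random order does remove the loss.

**Theorem 5.1.** *Let a $(k,\sigma)$-flat dataset be presented in a uniformly random order, with $n$, $k$ and $\sigma$ known, and let $0<\delta<1$. Algorithm 5.1 scans it once and outputs a dictionary $S$ of size $O(k)$. With probability at least $1-\delta$, $e(S)\le2\sigma$. The expected number of stored points is $O(k^2L^2\log^*(1/\sigma)/\delta)$.*

We may assume that the points have independent uniform arrival times in $[0,1]$. The algorithm needs only the numbers of points in finitely many fixed intervals, and it can draw these from a multinomial distribution. Put

$$p=\log^*(1/\sigma),\qquad N=192kL,\qquad\eta=\delta/(4N).$$

Divide $[0,\eta)$ into consecutive windows $I_1,\dots,I_p$ of equal length.

> **Algorithm 5.1: Single-scan dictionary for a random order.**
>
> 1. For $i=1,\dots,p$, perform scan $i$ of Algorithm 3.1 on the points that arrive in $I_i$. For $i>1$, skip the points that are not covered by $A_{i-1}$. Denote the result by $A_i=2\sigma^2I+C_i$.
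> 2. After time $\eta$, store every point that is not covered by $A_p$.
> 3. Let $X$ list the accepted and stored points in their order of arrival. Perform the $p$ scans of Algorithm 3.1 on $X$, in memory and starting from zero, and obtain $C'$.
> 4. Apply Lemma 3.3 to $C_p+C'$ with $\alpha=2$.

**Proof of Theorem 5.1.** In step 1, every point tested in window $i>1$ is covered by $A_{i-1}$. Thus, the counting in the proof of Theorem 3.1 applies to steps 1 and 3. Each of them makes at most $N$ acceptances and ends with total weight at most $96k$. Hence $|S|=O(k)$. For the error bound, it suffices to show that

$$A=2\sigma^2I+C_p+C'$$

covers $M$ with probability at least $1-\delta$.

Call a point *active* if it is accepted in step 1 or step 3. There are at most $2N$ active points. The matrix $A$ covers every active point and every point that arrives after time $\eta$. Deleting an inactive point from the dataset does not change $A$.

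Let $A^{-x}$ and $A_i^{-x}$ be the matrices obtained when $x$ is deleted. They are independent of the arrival time of $x$. Let $b_x$ be the probability that $A^{-x}$ does not cover $x$. If this happens and $x$ arrives after time $\eta$, then $x$ is active. Therefore,

$$(1-\eta)\sum_xb_x\le2N.$$

On the other hand, if $A$ does not cover $x$, then $x$ arrives before time $\eta$ and is inactive, so $A=A^{-x}$. The probability of failure is thus at most

$$\eta\sum_xb_x\le\frac{2N\eta}{1-\eta}\le\delta.$$

To bound the memory, let $b'_x$ be the probability that $A_p^{-x}$ does not cover $x$. On this event, let $i$ be the first index for which $A_i^{-x}$ does not cover $x$. If $x$ arrives in $I_i$, it is tested against a matrix that is dominated by $A_i^{-x}$, so it is accepted. Hence $(\eta/p)\sum_xb'_x\le N$.

A point $x$ is stored in step 2 only if it is not covered by $A_p=A_p^{-x}$. Thus

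$$\mathbb E|X|\le N+pN/\eta=N+4pN^2/\delta.\qquad\square$$

By Markov's inequality, the memory can be capped at $1/\delta$ times this bound, at the cost of an additional failure probability $\delta$.

## 6. Optimal designs and John ellipsoids

A *design* is a probability vector $w$ on a dataset $M\subset\mathbb R^d$. Put $C_w=\sum_yw_yyy^T$ and

$$g(w)=\max_{x\in M}x^TC_w^{-1}x,$$

with $g(w)=\infty$ if $C_w$ is singular. If $M$ spans $\mathbb R^d$, the minimum of $g$ is $d$ [14]. The ellipsoid $\{x:x^TC_w^{-1}x\le1\}$ lies in the symmetric convex hull of $M$, and its dilation by $\sqrt{g(w)}$ contains that hull. A design is therefore a certificate for an approximate John ellipsoid. The next result gives the quality of such certificates after $p$ scans.

**Corollary 6.1.** *Consider datasets in the unit ball of $\mathbb R^d$ whose symmetric convex hull contains the centered ball of radius $1/\kappa$, and let $p\ge1$.*

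1. *A deterministic algorithm with at most $p$ scans and $O(d\log(2\kappa))$ stored points finds a design with $g(w)=O(d\log^{(p)}\kappa)$.*
2. *There are absolute constants $c_1,K>0$ such that the following holds. If $\kappa\ge4d$ and $d\ge K\log^2\kappa\cdot\log(B\log^2\kappa)$, then no $p$-scan algorithm with $B$ bits attains $g(w)\le c_1d\log^{(p)}\kappa$ with probability $2/3$ on all such datasets. This remains true for coordinates with $O(\log\kappa)$ bits.*

**Proof.** For the first part, perform $\min\{p,\log^*(2\kappa)\}$ scans of Algorithm 3.1 with $\sigma=1/(2\kappa)$. The dataset is $(d,\sigma)$-flat. The matrix $2\sigma^2I+C$ covers its symmetric hull, so it dominates $4\sigma^2I$. Hence $C\succeq2\sigma^2I$, and $2C$ covers $M$. After normalization of the weights, Eq. (3.1) gives $g(w)\le192d\log^{(p)}(2\kappa)$.

For the second part, let $\sigma$ be the power of two in $[\sqrt d/\kappa,\,2\sqrt d/\kappa)$. Then $\sqrt\kappa\le1/\sigma\le\kappa$, so $L\le\log\kappa$ and $L_p\ge\frac12\log^{(p)}\kappa$. With $c$ from Theorem 4.1, set

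$$k=\Big\lfloor\frac d{1+3/c}\Big\rfloor,\qquad\alpha^2=\frac{cL_p}3.$$

If $\alpha<2$, the claim follows from $g(w)\ge d$ when $c_1$ is small. Otherwise, Eq. (4.1) holds with $m=d$ when $K$ is large, and Theorem 4.1 requires an output dimension greater than $3k$.

Append $\sigma e_1,\dots,\sigma e_d$ to any $(k,\sigma)$-flat grid dataset. The result is still $(k,\sigma)$-flat, and it satisfies the hull condition. For any design on it, the eigenvalues of $C_w$ after the $k$ largest sum to at most $\sigma^2$. Hence, the span $U$ of the $2k$ leading eigenvectors satisfies $e(U)^2\le g(w)\sigma^2/k$.

An algorithm that attains $g(w)\le\alpha^2k$ with probability $2/3$ would therefore contradict Theorem 4.1. Finally, $\alpha^2k\ge c_1d\log^{(p)}\kappa$ for a small absolute constant $c_1$. □

## 7. Discussion and conclusions

Within the range (4.1), the dependence of a dictionary on the scanning order cannot be removed by a better membership test. For a fixed $\alpha\ge2$, the $k\log(1/\sigma)$ size of a one-scan threshold rule has the optimal order, even among algorithms that revise their choices, use randomness and output arbitrary subspaces. Each further scan replaces the overhead by its logarithm, and no algorithm in this range does better. This separates worst-case approximation from mean square approximation, where one scan suffices. It also separates the worst order from a random order.

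The constants were not optimized. Those in the lower bound are large, so Theorem 4.1 is an asymptotic statement and does not predict dictionary sizes at practical accuracies.

## 8. Future work

**Very high accuracy:** Theorem 4.1 requires $k\ge L^2\log(L^2B)$. The trade-off for smaller $k$ is not determined here.

**Distances only:** For $p\ge2$, the lower bound concerns the pointwise error $e(U)$. We do not know whether it persists when only pairwise distances have to be preserved.

**Memory in a random order:** The memory bound of Algorithm 5.1 is quadratic in $k$. We do not know whether a nearly linear number of stored points suffices.

## Appendix A. Proof of Eq. (4.2)

**The radius.** Since $R_0\le65\alpha$, we have

$$5N_1\le5\cdot8^4\cdot65^2G\alpha^2\le2^{27}G\alpha^2\le L_p.$$

In particular $L_p>1$, so $L_{i-1}=2^{L_i}$ for $1\le i\le p$. The recursion gives $N_{i+1}=8\cdot16^{N_i}N_i$, and hence $5N_{i+1}\le2^{5N_i}$. By induction, $5N_i\le L_{p+1-i}$. Thus $5N_p\le L$. Since $R_{p-1}\le N_p$,

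$$R_p=4^{N_p}R_{p-1}\le2^{5N_p}\le1/\sigma.$$

**The leaf dimension.** We have $\prod_{i<p}(3N_i)\le\prod_{i<p}4^{N_i}\le R_{p-1}\le N_p$. Therefore,

$$2\cdot3^{p+1}\Lambda\le18N_p^2\le L^2.$$

Put $\ell=\log(L^2B)\ge3$. By Eq. (4.1), $Gk/\Lambda\ge2\cdot3^{p+1}G\ell$. Taking the integer part gives

$$Gk/2\le a\Lambda\le Gk,\qquad a\ge3^{p+1}G\ell\ge2G.$$

**The ambient dimension.** The definitions give $h_i=N_ih_{i-1}(1+2^{-i-3}/G)$. Hence

$$h_p\le a\Lambda\,e^{1/(8G)}\le a\Lambda\Big(1+\frac1{4G}\Big).$$

**The length.** Since $4^{i+5}\le N_i\le L$, we have $n_i\le L^2Bn_{i-1}^3$. Thus $\log n_p\le3^p\ell/2$, and

$$n_p^2e^{-a/2}\le2^{3^p\ell-3^{p+1}\ell/2}=2^{-3^p\ell/2}\le\frac1{12}.\qquad\square$$
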